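\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{When finite-memory link monitors enforce full cooperation in unreliable MANETs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang, Li and Li showed that rewiring can make unconditional packet forwarding evolutionarily stable in a mobile ad hoc network (MANET). Their links break at rates that depend on the strategies of the end points, which are hidden. We determine how much of this result can be obtained from observations in their one-hop game. Every node faithfully runs the same randomized $m$-state monitor on each partner, links end only when a monitor breaks them, and mutants may use any history-dependent dropping rule. Packets are lost with probability $p_e$, and a relay learns their fate only from public reports with error probability $\mu\le 1/2$. The optimal threshold of the benefit-to-cost ratio for full cooperation is exactly
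\[
\frac{\Phi+p_e}{(\Phi-p_e)(1-p_e)},
\]
where $\Phi=m$ if $\mu>0$ and $\Phi=1$ if $\mu=0$. For monitors that do not read the reports, $\Phi=\sum_{i<m}(\mu/(1-\mu))^i$. Thus error-free reports make memory useless. We also find the exact threshold for fast rewiring driven by finitely many public reputation labels with irreducible dynamics. For $0<\mu<1/2$, it is higher than the threshold for two-state monitors.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} mobile ad hoc network (MANET) delivers packets only if its nodes spend their own energy on the traffic of others. Selfish nodes need a reason to do so. The usual reasons are payments \cite{BH} and reputations \cite{MM}. Under a reputation scheme, a node that appears to drop packets is refused service. Since an unreliable channel makes honest relays look guilty from time to time, such refusals cost throughput.

Game theory describes these schemes in some detail. Ohtsuki et al. related the stability of indirect reciprocity to the accuracy of reputations \cite{OIN}. Glynatsi et al. characterized the stable third-order norms with public binary reputations under noise \cite{GHM}. Xiao and van der Schaar approached the social optimum with nonstationary recommendations issued by a central platform \cite{XS}. In all three works partners are drawn at random.

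Tang, Li and Li \cite{TLL} added a second instrument, based on the linking dynamics of \cite{PTN,Wu}. In their structured system, a link between strategies $X$ and $Y$ breaks with probability $k_{XY}$. Let $b$ be the benefit of a delivery, $c$ the cost of forwarding, and $p_e$ the loss probability. By the payoff comparison in their Theorem~2, the strategy $FF$ that always forwards is evolutionarily stable for any
\begin{equation}\label{eq:trivial}
b/c>1/(1-p_e),
\end{equation}
provided that links between two $FF$ nodes last long enough. No packet is then refused, and \eqref{eq:trivial} merely says that forwarding is worth its cost. However, a node cannot see the strategy of its partner. The probabilities $k_{XY}$ have to be produced by a rule that reads noisy signals, and mutants can adapt to that rule. How close to \eqref{eq:trivial} can such a rule come?

Two lines of research bear on this question. The first concerns hidden evaluations. When signals are public and punishments hurt both partners, a loss is unavoidable \cite{RMM}. Abreu et al. showed that delaying the signals lets one punishment deter many deviations \cite{AMP}. Matsushima used this idea with conditionally independent private signals \cite{Mat}, and Fuchs applied it to dismissal \cite{Fuchs}. Closest to our setting, Chan and Zheng showed that the loss grows with the correlation between the evaluations of the two parties \cite{CZ}. These works do not limit memory. The second line concerns finite memory. Hellman and Cover found the best $m$-state test of two hypotheses \cite{HC}, and Leighton and Rivest analyzed finite-state estimators through spanning trees \cite{LR}. Their data are not generated strategically. Liu and Miao admit a strategic sender, who can stop the signals but cannot alter them \cite{LM}. Compte and Postlewaite study cooperation under particular small automata \cite{CP}.

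In this work, we optimize over all $m$-state link monitors when the monitored node controls the signals and overhears a noisy copy of them. We borrow the use of hidden evaluations from the first line of research, and tree formulas and rare random transitions from the second. To our knowledge, the exact dependence of the threshold on memory and on the leaked information has not been obtained before. Our contributions are as follows.

$\bullet$ We prove a lower bound on $b/c$ for every $m$-state link monitor under which $FF$ is an equilibrium. It exceeds \eqref{eq:trivial} by a term of order $1/m$. If the monitor ignores public reports that are informative, the gap remains positive as $m\to\infty$.

$\bullet$ We construct counters that make $FF$ evolutionarily stable at every ratio above these bounds, for every $m$, against all history-dependent dropping rules. The construction requires links that can last a long time.

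$\bullet$ We find the threshold for fast rewiring driven by a finite irreducible system of public labels. When the reports are noisy, one private bit per link end is enough to go below it.

Section II sets up the game, and Section III proves the thresholds. Section IV evaluates them, and Section V discusses their scope.

\section{Modeling link breaking as a game}
\subsection{Game model of a monitored link}
Fix $b,c>0$, $0<p_e<1$ and $0\le\mu\le1/2$. We measure payoffs in units of $c$ and write
\[
p=1-p_e,\qquad \gamma=\frac{bp}{c}-1,\qquad \rho=\frac{\mu}{1-\mu}.
\]
The two end points of a link ask each other to relay packets at the times of independent Poisson processes of rate one. As in \cite{TLL}, a node is therefore equally likely to be provider or relay. The relay forwards ($F$) at cost $c$ or drops ($D$) at no cost. A forwarded packet arrives with probability $p$, in which case the provider gains $b$.

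The provider's side observes a private signal $\theta$, which is $f$ if the packet arrives and $d$ otherwise. A public report $y\in\{G,B\}$ follows. It is $G$ after $f$ and $B$ after $d$, except that it is reversed independently with probability $\mu$. This is the assessment that \cite{TLL} gives to the relay of a good provider, and we publish it for every packet. A forwarded packet is reported as $G$ with probability
\[
P_G=p(1-\mu)+p_e\mu .
\]

\begin{definition}
An \emph{$m$-state monitor} consists of an initial distribution $\alpha$ on $\{0,\dots,m-1\}$ and four substochastic $m\times m$ matrices $A_{\theta y}$. After the partner handles a packet with outcome $(\theta,y)$, the monitor moves according to $A_{\theta y}$, and it breaks the link with the remaining probability. We require that it eventually break with probability one when the partner always forwards. A monitor is \emph{plain} if $A_{\theta y}$ does not depend on $y$.
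\end{definition}

The requirement of eventual breaking corresponds to the positivity of $k_{FF,FF}$ in \cite{TLL}. On each new link, both end points start independent copies of the same monitor. Like the probabilities $k_{XY}$, the monitor is part of the protocol and is not chosen by the nodes.

A \emph{strategy} decides which packets to drop. It may use the packet times, the node's past actions, all reports on the link, the signals and states of the node's own monitor, and any randomness independent of the link. It cannot see the signals or states of the partner's monitor. We denote by $X_\varepsilon$ the strategy that drops each packet independently with probability $\varepsilon$. Thus $FF=X_0$, and the strategy $DD$ of \cite{TLL} is $X_1$.

\subsection{Which mutants must be resisted?}
In the linking dynamics of \cite{TLL,Wu}, a random end point of a broken link connects to a random new partner. For a large population with slow strategy updating, the resulting game has as its entries the payoff rate on a link multiplied by the mean duration of that link. Accordingly, our payoff $W(X,Y)$ is the expected total payoff of an $X$ node over the life of one link with a $Y$ node. The fitness of $X$ is the population average of $W(X,\cdot)$, up to a factor common to all strategies.

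\begin{definition}
Call $X$ a \emph{mutant} if it drops a packet with positive probability against $FF$.\\
\textit{(I)} $FF$ is a Nash equilibrium (NE) if $W(X,FF)\le W(FF,FF)$ for every mutant $X$. It is a strict NE if all these inequalities are strict.\\
\textit{(II)} $FF$ is a cooperative evolutionarily stable strategy (CESS) if it has higher fitness than each mutant whenever that mutant is sufficiently rare.
\end{definition}

A CESS is an NE, and a strict NE is a CESS when all payoffs are finite. We prove the lower bounds for NE and the constructions for strict NE.

It would not be enough to test a monitor against $DD$. Consider a two-state monitor that breaks if the first signal is $d$, and otherwise breaks only with a tiny constant probability per packet. It repels $DD$ throughout the range \eqref{eq:trivial}, once that probability is small enough. Yet it is invaded by a node that forwards one packet and drops the rest.

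\section{Cooperation enforcement by link breaking}
Define
\begin{equation}\label{eq:Psi}
\Psi(\Phi)=\frac{\Phi+p_e}{(\Phi-p_e)(1-p_e)},\qquad
\Phi_m=\sum_{i=0}^{m-1}\rho^i ,
\end{equation}
with $0^0=1$. The function $\Psi$ decreases on $[1,\infty)$, and
\begin{equation}\label{eq:equiv}
\frac bc\ge\Psi(\Phi)\iff \gamma\,\frac{\Phi-p_e}{2p_e}\ge1 .
\end{equation}
The same equivalence holds with strict inequalities.

Given a monitor, average over the report and put
\begin{align*}
A_f&=(1-\mu)A_{fG}+\mu A_{fB},\\
A_d&=\mu A_{dG}+(1-\mu)A_{dB},\\
Q(x)&=xA_f+(1-x)A_d-I,\qquad 0\le x\le1 .
\end{align*}
Then $Q(x)$ is the generator of the monitor when each signal is $f$ with probability $x$. Every outcome $(\theta,y)$ that is possible after $D$ is also possible after $F$. We may therefore delete the states that cannot be reached under $FF$. This only strengthens the lower bounds below.

Fix one end point. Let $i$ be the state of the monitor that watches it, and $j$ the state of its own monitor. If both nodes always forward, the mean remaining life of the link is
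\begin{equation}\label{eq:v}
v(i,j)=\int_0^\infty (e^{tQ(p)}\one)_i\,(e^{tQ(p)}\one)_j\,dt<\infty ,
\end{equation}
and the expected remaining payoff is $\gamma v(i,j)$. Dropping the current packet shortens the mean life by
\begin{equation}\label{eq:Delta}
\Delta(i,j)=p\sum_{i'}(A_f-A_d)_{ii'}\,v(i',j).
\end{equation}
The first lemma is the usual decomposition of a deviation into single steps.

\begin{lemma}\label{lem:diff}
For every monitor and every strategy $X$,
\[
W(X,FF)-W(FF,FF)=\E\sum_{\rm drops}\bigl[1-\gamma\Delta(i,j)\bigr].
\]
The sum runs over the packets that $X$ drops, and $(i,j)$ is the pair of states just before the packet.
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The second lemma, in the spirit of \cite{HC,LR}, limits how strongly a monitor can react to a change of $x$.

\begin{lemma}\label{lem:forest}
Fix $\lambda>0$ and a distribution $\nu$ on the states of an $m$-state monitor. Let
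\[
R(x)=(\lambda I-Q(x))^{-1},\qquad \phi(x)=\lambda\nu R(x)\one .
\]
Thus $\phi(x)$ is the probability that the monitor, started from $\nu$, outlives an independent exponential clock of rate $\lambda$. For $0<x<x'\le1$,
\begin{equation}\label{eq:forest}
\frac1{\phi(x')}-1\ \ge\ \Gamma(x,x')\Bigl(\frac1{\phi(x)}-1\Bigr),
\end{equation}
where $\Gamma(x,x')=\bigl(\frac{1-x'}{1-x}\bigr)^{m}\bigl(\frac{x}{x'}\bigr)^{m-1}$.
\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\subsection{Lower bounds for all monitors}

\begin{theorem}\label{thm:lower}
Suppose that $FF$ is an NE under an $m$-state monitor. Then:\\
\textit{(I)} $b/c\ge\Psi(m)$.\\
\textit{(II)} If the monitor is plain, or if $\mu=0$, then $b/c\ge\Psi(\Phi_m)$.
\end{theorem}

\begin{IEEEproof}
If $\mu=0$, the signal determines the report, so every monitor is equivalent to a plain one. Also $\gamma>0$. Otherwise $FF$ earns at most zero, while $X_\varepsilon$ with $-\gamma<\varepsilon<1$ earns at the positive rate $\gamma+\varepsilon$.

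\textit{Step 1: Single drops.}
Let $E$ be an event of positive probability on which the link is alive at time $t$, and which the node can recognize at that time. Consider the strategy that forwards everything, except that on $E$ it drops its first packet in $(t,t+\delta]$. By Lemma~\ref{lem:diff}, its gain is $\delta\,\E[1_E(1-\gamma\Delta(i_t,j_t))]+o(\delta)$. Hence
\begin{equation}\label{eq:IC}
\gamma\,\E[\Delta(i_t,j_t)\mid E]\ge1 .
\end{equation}

\textit{Step 2: Old links.}
Write $Q=Q(p)$. The nonnegative matrix $Q+I$ has Perron root $1-\lambda$, where $\lambda>0$ because the monitor eventually breaks. Every eigenvalue of $Q$ other than $-\lambda$ has real part less than $-\lambda$. Since all states are reachable, $\alpha e^{Q}$ is positive. Hence $\alpha$ has positive product with a nonnegative right Perron vector, and so has a nonzero component in the generalized left eigenspace of $-\lambda$. The Jordan form gives $\alpha e^{tQ}=t^ne^{-\lambda t}(\tilde\nu+o(1))$ for an integer $n\ge0$ and a left eigenvector $\tilde\nu$. Consequently there is a distribution $\nu$ with
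\begin{equation}\label{eq:qsd}
\frac{\alpha e^{tQ}}{\alpha e^{tQ}\one}\to\nu\quad(t\to\infty),\qquad \nu Q=-\lambda\nu .
\end{equation}
We use this $\lambda$ and this $\nu$ in Lemma~\ref{lem:forest}. By \eqref{eq:v} and \eqref{eq:qsd},
\begin{equation}\label{eq:half}
\sum_j\nu_jv(i,j)=(R(p)\one)_i,\qquad \phi(p)=\frac12 .
\end{equation}
On an old link, the node's own monitor thus plays the part of the exponential clock.

\textit{Step 3: Runs of good reports.}
Put $x_r=p/(p+p_er)$ for $0\le r\le1$. Then $x_1=p$, and $x_\rho$ is the probability of $f$ given $F$ and the report $G$.

Let the monitor be plain. Let $E$ be the event that the link is alive at time $t_0+t/P_G$ and that the node has received no report $B$ since time $t_0$. Given $E$, the two monitors are independent. The laws of their states are proportional to
\[
\alpha e^{t_0Q}e^{tQ(x_\rho)}\quad\text{and}\quad \alpha e^{(t_0+t/P_G)Q},
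\]
because the reports $G$ and $B$ form independent Poisson processes and the former has rate $P_G$. Let $t_0\to\infty$ in \eqref{eq:IC}, and use \eqref{eq:Delta}, \eqref{eq:qsd} and \eqref{eq:half}. For $x=x_\rho$ and all $t\ge0$, we obtain
\begin{equation}\label{eq:run}
\nu e^{tQ(x)}\one\le\gamma p\,\nu e^{tQ(x)}(A_f-A_d)R(p)\one .
\end{equation}
For an arbitrary monitor, we condition only on survival to time $t_0+t$ and obtain \eqref{eq:run} with $x=x_1$. In either case, multiplying by $e^{-\lambda t}$ and integrating over $t$ gives
\begin{equation}\label{eq:J}
\gamma J(x)\ge1,\qquad
J(x):=\frac{p\,\nu R(x)(A_f-A_d)R(p)\one}{\nu R(x)\one}.
\end{equation}

\textit{Step 4: Bounding $J$.}
Let $0\le r<1$ and $x=x_r>p$. We have
\[
R(x)-R(p)=(x-p)R(x)(A_f-A_d)R(p).
\]
By \eqref{eq:forest} and \eqref{eq:half}, $1/\phi(x)\ge1+\Gamma(p,x)$. Therefore
\[
J(x)=\frac{p}{x-p}\Bigl(1-\frac{\phi(p)}{\phi(x)}\Bigr)
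\le\frac{p\,(1-\Gamma(p,x))}{2(x-p)} .
\]
Substitute
\[
x_r-p=\frac{pp_e(1-r)}{p+p_er},\qquad \Gamma(p,x_r)=\frac{r^m}{p+p_er}.
\]
Since $p+p_er-r^m=(1-r^m)-p_e(1-r)$, this yields
\begin{equation}\label{eq:Jbound}
J(x_r)\le\frac{1+r+\dots+r^{m-1}-p_e}{2p_e}.
\end{equation}
As $J$ is continuous, \eqref{eq:Jbound} also holds at $r=1$. Combine it with \eqref{eq:J} and \eqref{eq:equiv}. The choice $r=1$ proves \textit{(I)}, and $r=\rho$ proves \textit{(II)}.
\end{IEEEproof}

The mutants in this proof may wait for rare histories and gain little. The next theorem shows that the order $1/m$ is already forced by one memoryless mutant, which gains a fixed percentage.

\begin{theorem}\label{thm:robust}
Let $0<\gamma\le p_e/(5m)$ and $\varepsilon=p_e/(2m)$. Under every $m$-state monitor,
\[
W(X_\varepsilon,FF)>1.1\,W(FF,FF).
\]
\end{theorem}

\begin{IEEEproof}
Put $x=p(1-\varepsilon)$. Let $\tau_x$ and $\tau_p$ be the breaking times under $Q(x)$ and $Q(p)$, started from $\alpha$. Let $\tau'$ be an independent copy of $\tau_p$. Then
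\begin{align*}
W(X_\varepsilon,FF)&=(\gamma+\varepsilon)\,\E\min(\tau_x,\tau'),\\
W(FF,FF)&=\gamma\,\E\min(\tau_p,\tau').
\end{align*}
For $n>0$, the function $\psi(t)=n(1-e^{-t/n})$ satisfies
\[
(1-e^{-1})\min(t,n)\le\psi(t)\le\min(t,n).
\]
Apply Lemma~\ref{lem:forest} with $\nu=\alpha$ and $\lambda=1/n$, so that $\E\psi(\tau_x)=n\phi(x)$. Since $\Gamma\le1$, \eqref{eq:forest} implies $\phi(x)\ge\Gamma(x,p)\phi(p)$. Moreover,
\[
\Gamma(x,p)\ge(1-p\varepsilon/p_e)^m(1-\varepsilon)^m\ge1-m\varepsilon/p_e=\tfrac12 .
\]
Hence $\E\min(\tau_x,n)\ge0.316\,\E\min(\tau_p,n)$ for all $n$. Averaging over $n=\tau'$, the ratio of the two payoffs is at least $0.316(1+\varepsilon/\gamma)\ge0.316\cdot3.5>1.1$.
\end{IEEEproof}

\subsection{Counters that match the bounds}
Fix $\sigma,\zeta\in(0,1)$. A \emph{counter} has states $0,\dots,m-1$ and starts in state $m-1$. It treats each packet that it counts as follows.

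\emph{Reset}: After the signal $f$, it moves to $0$.

\emph{Strike}: After the signal $d$, it records a strike with probability $\sigma$. A strike in state $i<m-1$ moves it to $i+1$. A strike in state $m-1$ breaks the link with probability $\zeta$.

In all other cases the state is unchanged. The \emph{plain counter} counts every packet. The \emph{filtered counter}, defined for $\mu>0$, counts only the packets whose report is $G$.

\begin{theorem}\label{thm:upper}
In each of the following cases there are $\sigma$ and $\zeta$ for which $FF$ is a strict NE and a CESS:\\
\textit{(I)} $\mu>0$, $b/c>\Psi(m)$, and the nodes run the filtered counter;\\
\textit{(II)} $b/c>\Psi(\Phi_m)$, and the nodes run the plain counter.
\end{theorem}

\begin{IEEEproof}
Let $u$ and $w$ be the probabilities that a forwarded packet causes a reset and a strike. Then
\[
(u,w)=\begin{cases}(p(1-\mu),\ p_e\mu\sigma)&\text{in case \textit{(I)}},\\
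(p,\ p_e\sigma)&\text{in case \textit{(II)}}.\end{cases}
\]
A dropped packet causes no reset, and causes a strike with probability $w/p_e$. Whatever the relay does, its next $m$ packets lead to a break with probability at least $\zeta w^m$. So the counter is a monitor, and all payoffs $W(X,Y)$ are finite. Put
\[
z=\frac{w}{u+w},\qquad z_*=\frac{p_e\mu\sigma}{p(1-\mu)+p_e\mu\sigma}.
\]

\textit{Step 1: The effect of a drop.}
We claim that, for fixed $\sigma$ and all $i,j$,
\begin{equation}\label{eq:limit}
\lim_{\zeta\to0}\Delta(i,j)=\frac{z^{-i}-p_e}{2p_e}.
\end{equation}
Let $L$ be the generator of the counter under $FF$ when $\zeta=0$. Let $\chi_i$ indicate that $i=m-1$, and put $h_i=(z^{-i}-1)/(2u)$. Since $w(h_{i+1}-h_i)=z^{-i}/2$, we have
\[
(Lh)_i=\tfrac12-\tfrac12z^{1-m}\chi_i .
\]
Let $\mathcal L$ be the generator of two independent copies of this chain. It is irreducible and does not depend on $\zeta$. The link breaks at rate $\kappa(i,j)=\zeta w(\chi_i+\chi_j)$, so $(\mathcal L-\kappa)v=-1$. Define $\eta$ by
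\begin{equation}\label{eq:life}
v(i,j)=\frac{z^{1-m}}{2\zeta w}-h_i-h_j+\eta(i,j).
\end{equation}
Substitution gives
\[
\bigl((\mathcal L-\kappa)\eta\bigr)(i,j)=-\kappa(i,j)(h_i+h_j).
\]
Thus $\eta$ is the expected value of $h_i+h_j$ in the pair of states from which the link breaks, and $0\le\eta\le2h_{m-1}$. It follows that $\mathcal L\eta=O(\zeta)$. The kernel of $\mathcal L$ consists of the constants, so any two values of $\eta$ differ by $O(\zeta)$.

With the convention $v(m,j)=(1-\zeta)v(m-1,j)$, \eqref{eq:Delta} reads
\begin{align*}
\Delta(i,j)={}&u\,[v(0,j)-v(i,j)]\\
&+\frac{p}{p_e}\,w\,[v(i,j)-v(i+1,j)] .
\end{align*}
By \eqref{eq:life}, the first term tends to $(z^{-i}-1)/2$. The second tends to $pz^{-i}/(2p_e)$, also when $i=m-1$. Their sum is \eqref{eq:limit}.

\textit{Step 2: What a mutant can learn.}
Let a node use any strategy against $FF$. Let $q_i$ be the probability that the counter watching it is at least $i$, given all its information and the survival of the link. We claim that after every history
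\begin{equation}\label{eq:tail}
q_i\ge\bar z^{\,i}\quad(0\le i\le m-1),\qquad \bar z=(1-\zeta)z_* .
\end{equation}
Initially every $q_i$ equals $1$, and $q_0=1$ always. The partner's actions do not depend on the counter. Hence the $q_i$ change only when the node handles a packet.

Given the node's action, the report is independent of the state of the counter. Given both action and report, let $u'$ and $w'$ be the probabilities of a reset and of a strike. In every case,
\begin{equation}\label{eq:ratio}
w'\ge z_*(u'+w').
\end{equation}
Indeed, equality holds for $(F,G)$. After $D$, and for a packet that is not counted, $u'=0$. For $(F,B)$ under the plain counter, $u':w'=p\mu:p_e(1-\mu)\sigma$, and \eqref{eq:ratio} follows from $\mu\le1/2$.

Suppose that \eqref{eq:tail} holds before the packet, and let $1\le i\le m-1$. The probability that the link survives the packet with the counter at least $i$ is
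\begin{align*}
&(1-u'-w')q_i+w'q_{i-1}-\zeta w'q_{m-1}\\
&\qquad\ge(1-u'-w')q_i+(1-\zeta)w'q_{i-1}\\
&\qquad\ge(1-u'-w')\bar z^{\,i}+(u'+w')\bar z^{\,i}=\bar z^{\,i}.
\end{align*}
Conditioning on survival divides this by a number at most one. This proves \eqref{eq:tail}.

\textit{Step 3: Choice of parameters.}
By \eqref{eq:tail}, the conditional mean of $z^{-i}$ given the node's information is
\[
1+\sum_{l=1}^{m-1}q_l\,(z^{-l}-z^{1-l})
\ge1+(1-z)\sum_{l=1}^{m-1}(\bar z/z)^l .
\]
As $\sigma\to0$ we have $z\to0$. Moreover, $z_*/z=1$ in case \textit{(I)} and $z_*/z\to\rho$ in case \textit{(II)}. By the hypothesis on $b/c$ and \eqref{eq:equiv}, we can fix $\sigma$ such that
\[
\frac{\gamma}{2p_e}\Bigl[1+(1-z)\sum_{l=1}^{m-1}(z_*/z)^l-p_e\Bigr]>1 .
\]
There are finitely many pairs $(i,j)$. By \eqref{eq:limit}, we can next fix $\zeta$ and $\delta>0$ such that the conditional mean of $\gamma\Delta(i,j)$ is at least $1+\delta$ after every history of every strategy. The decision to drop depends only on the node's information, so Lemma~\ref{lem:diff} gives
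\[
W(X,FF)\le W(FF,FF)-\delta\,\E[\text{number of drops}].
\]
Hence $FF$ is a strict NE, and therefore a CESS.
\end{IEEEproof}

\begin{remark}
\textit{(I)} Theorems~\ref{thm:lower} and~\ref{thm:upper} determine the thresholds for every $m$, leaving only the case of equality undecided. For $\mu>0$ and $bp>c$, full cooperation needs at least $p_e(bp+c)/(bp-c)$ states, and any larger number of states suffices. So the limit \eqref{eq:trivial} can be approached, with a number of states inversely proportional to the distance from it.

\textit{(II)} For plain monitors with $m\ge2$, the threshold decreases as $\mu$ increases. A run of good reports tells the relay that its counter is probably low, which is when a drop is cheapest. Noisier reports tell it less. For $\mu<1/2$, no plain monitor goes below $\Psi\bigl(\frac{1-\mu}{1-2\mu}\bigr)$. For $\mu=0$, no monitor improves on the one-state threshold $\Psi(1)$, which reflects the familiar cost of public mutual punishment \cite{RMM,AMP}. In \cite{TLL}, where the $k_{XY}$ are given, more accurate reputations help cooperation.

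\textit{(III)} The filtered counter disregards every loss that was reported publicly, and holds against the relay only losses that the report missed. It uses the reports to cancel what they reveal. By Theorem~\ref{thm:lower}, no monitor can gain more from reading them, since $\Psi(m)$ is also the threshold at $\mu=1/2$, where they carry no information.
\end{remark}

\subsection{Rewiring by public reputation alone}
A monitor sees one link, whereas a reputation pools the reports from all links of a node. For comparison, we now let reputations drive the rewiring in place of monitors.

Each node has one of $K$ public labels. When a node with label $i$ relays for a node with label $j$ and the report is $y$, its new label is drawn from a distribution that depends on $(i,j,y)$. Links between labels $i$ and $j$ break with probability $k_{ij}=k_{ji}>0$. Let $\pi$ be a stationary label distribution of an $FF$ population, and assume that the label chain of a node is irreducible. We take the limit in which rewiring is fast compared with label changes, and use the stationary link distribution of \cite{TLL,Wu} with labels in place of strategies. A node with label $i$ then meets label $j$, in each of the two roles, at a rate $a_{ij}$ proportional to $\pi_j/k_{ij}$.

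A single mutant chooses a dropping probability $\varepsilon_{ij}$ for each pair of labels. Payoffs are long-run averages. Here $FF$ is an NE if no mutant earns more than the residents. It is a strict NE if, in addition, every mutant that drops with positive frequency earns less.

\begin{theorem}\label{thm:public}
In this model, let $\mu<1/2$ and
\[
\Psi_{\rm pub}=\frac{1-\mu}{(1-2\mu)(1-p_e)^2}.
\]
\textit{(I)} For every $K$, if $FF$ is an NE then $b/c>\Psi_{\rm pub}$.\\
\textit{(II)} If $b/c>\Psi_{\rm pub}$, some system with two labels makes $FF$ a strict NE.
\end{theorem}

\begin{IEEEproof}
Since $P_G-\mu=p(1-2\mu)$, the condition $b/c>\Psi_{\rm pub}$ is equivalent to
\begin{equation}\label{eq:pub}
\gamma>\frac{1-P_G}{P_G-\mu}.
\end{equation}
Let $n_i=\sum_ja_{ij}$, and let $g$ be the average payoff of $FF$. By irreducibility there are relative values $H_i$ such that
\begin{equation}\label{eq:poisson}
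g=\gamma n_i+\sum_ja_{ij}\bigl[P_GH_{ij}^G+(1-P_G)H_{ij}^B-H_i\bigr],
\end{equation}
where $H_{ij}^y$ is the mean of $H$ at the new label. Average \eqref{eq:poisson} over a mutant's stationary label distribution $\pi'$. This shows that its payoff exceeds $g$ by
\begin{equation}\label{eq:gain}
\sum_{i,j}\pi'_ia_{ij}\varepsilon_{ij}\bigl[1-(P_G-\mu)(H_{ij}^G-H_{ij}^B)\bigr].
\end{equation}

\textit{(I)} Dropping with probability $1/2$ at a single pair $(i,j)$ preserves irreducibility. So an NE has $H_{ij}^G-H_{ij}^B\ge1/(P_G-\mu)$ for all $i,j$. As in \cite{RMM}, consider the best state, namely a label $i$ that maximizes $H_i$. There $H_{ij}^G\le H_i$, and \eqref{eq:poisson} gives
\[
g\le n_i\Bigl(\gamma-\frac{1-P_G}{P_G-\mu}\Bigr).
\]
A $DD$ mutant earns a positive payoff, so $g>0$. This proves \eqref{eq:pub}.

\textit{(II)} Use the labels $G$ and $B$, and replace the label by the latest report with a fixed probability $s>0$. Choose $k_{ij}$ proportional to $1/(\omega_i\omega_j)$, where $\omega_G=1$ and $\omega_B=\omega\in(0,1)$. Then $n_B=\omega n_G$, and $\pi$ is determined by $\pi_G(1-P_G)=\pi_B\omega P_G$. All the differences $H_{ij}^G-H_{ij}^B$ equal $Z=s(H_G-H_B)$, and \eqref{eq:poisson} becomes
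\[
g/n_G=\gamma-(1-P_G)Z,\qquad g/n_B=\gamma+P_GZ .
\]
Hence $Z=\gamma(1-\omega)/(1-P_G+\omega P_G)$. By \eqref{eq:pub}, $(P_G-\mu)Z>1$ for small $\omega$. Every bracket in \eqref{eq:gain} is then negative.
\end{IEEEproof}

\begin{remark}
We have $\Psi(2)<(1-p_e)^{-2}\le\Psi_{\rm pub}$, because $(2+p_e)(1-p_e)<2-p_e$. For $0<\mu<1/2$, a filtered counter with one bit therefore supports full cooperation at ratios that no number of public labels can reach in this model.
\end{remark}

\section{Numerical Results}
Table~\ref{tab:num} evaluates the closed-form thresholds at $p_e=0.2$ and $\mu=0.1$. At these values, the bound \eqref{eq:trivial} for visible strategies is $1.25$.

\begin{table}[h]
\centering
\caption{Optimal thresholds of $b/c$ at $p_e=0.2$, $\mu=0.1$}
\label{tab:num}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
States or labels & 1 & 2 & 3 & 16 & limit\\
\hline
All monitors & 1.875 & 1.528 & 1.429 & 1.282 & 1.250\\
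Plain monitors & 1.875 & 1.799 & 1.791 & 1.791 & 1.791\\
Public labels & none & 1.758 & 1.758 & 1.758 & 1.758\\
\hline
\end{tabular}
\end{table}

Consider $b=3$ and $c=2$, a payoff pair used in \cite{TLL}. On this channel, three states are necessary and sufficient for full cooperation. No plain monitor of any size sustains it, nor does any label system of Section III-C. If the reports become error-free, the threshold for monitors rises to $1.875$ for every $m$, and no monitor sustains it.

\section{Conclusion and Discussion}
We have replaced the strategy-dependent breaking probabilities of \cite{TLL} by finite-state monitors, and found the exact threshold for full cooperation within this class. With noisy reports, the threshold approaches $1/(1-p_e)$ at rate $1/m$. It stays bounded away from that value if the reports are error-free, or if they are informative and the monitor ignores them.

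The results have a definite scope. Nodes choose what to forward, but run the monitor as prescribed. A relay that receives a reliable acknowledgment of each delivery knows the private signal, as in the case $\mu=0$. By \eqref{eq:life}, our counters produce links whose mean life grows exponentially in $m$, and we have not determined the threshold when mobility limits that life. Nor have we treated rules that combine private monitors with reports pooled over several links, or routes with several relays.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Notations}
\begin{center}
\begin{tabular}{|c|l|}
\hline
$b$, $c$ & benefit of a delivery, cost of forwarding\\
$p_e$, $p$ & loss probability, $1-p_e$\\
$\mu$, $\rho$ & report error, $\mu/(1-\mu)$\\
$\gamma$ & surplus $bp/c-1$\\
$P_G$ & probability of the report $G$ after $F$\\
$m$ & number of monitor states\\
$W(X,Y)$ & payoff of $X$ over one link with $Y$\\
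$v$ & mean remaining life of a link\\
$\Delta$ & mean life lost by one drop\\
$\Psi$, $\Phi_m$ & defined in \eqref{eq:Psi}\\
\hline
\end{tabular}
\end{center}

\subsection{Proof of Lemma~\ref{lem:diff}}
The link ends no later than the time at which the monitor watching the $FF$ partner breaks. That time does not depend on $X$ and has finite mean. Hence the number of packets on the link has finite mean.

Let $M_1$ and $M_2$ apply the matrix $Q(p)+I$ to the first and the second argument of $v$. By \eqref{eq:v},
\[
v=\tfrac12+\tfrac12(M_1v+M_2v).
\]
Let $V_n$ be the payoff of $X$ from the first $n$ packets in both directions, plus $\gamma v$ at the resulting pair of states. After a break, $v=0$ and $V_n$ stays constant. Each packet is equally likely to travel in either direction. If it is forwarded, its expected payoff is $\gamma/2$, and the last display shows that the expected increment of $V_n$ is zero. Replacing $F$ by $D$ at the states $(i,j)$ saves one unit and lowers the expected value of $\gamma v$ by $\gamma\Delta(i,j)$.

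Finally, $\E V_0=W(FF,FF)$, and $V_n$ converges to the total payoff of $X$. Its increments are bounded, so the lemma follows by summation and dominated convergence.

\subsection{Proof of Lemma~\ref{lem:forest}}
We use the forest formula for absorption probabilities (see \cite{PT}). Consider a finite continuous-time Markov chain that is absorbed with probability one from every state. A \emph{forest} selects one outgoing edge at each nonabsorbing state, without forming a cycle. Its weight is the product of the rates of the selected edges. The probability of absorption at $a$, starting from $i$, is the total weight of the forests whose path from $i$ ends at $a$, divided by the total weight of all forests.

Apply this to the $m$ monitor states and two absorbing states, ``clock'' and ``break''. Each edge into ``clock'' has rate $\lambda$. Every other edge has a rate $\ell(x)=x\ell_f+(1-x)\ell_d$ with $\ell_f,\ell_d\ge0$. All edges, including those of constant rate, therefore satisfy
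\[
\frac{1-x'}{1-x}\,\ell(x)\le\ell(x')\le\frac{x'}{x}\,\ell(x).
\]
Let $S_{\rm cl}(x)$ and $S_{\rm br}(x)$ be the total weights of the forests that lead from $i$ to ``clock'' and to ``break'', averaged over $i$ with law $\nu$. Then $S_{\rm cl}(x)>0$ and
\[
1/\phi(x)-1=S_{\rm br}(x)/S_{\rm cl}(x).
\]
Every forest has $m$ edges, so
\[
S_{\rm br}(x')\ge\Bigl(\frac{1-x'}{1-x}\Bigr)^mS_{\rm br}(x).
\]
Every forest counted in $S_{\rm cl}$ has at least one edge into ``clock'', whose rate is constant. Hence
\[
S_{\rm cl}(x')\le(x'/x)^{m-1}S_{\rm cl}(x).
\]
Dividing the two inequalities proves \eqref{eq:forest}.

\end{document}
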